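\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FX}{\mathcal{F}^X_T}
\newcommand{\hmin}{h_{\min}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A short proof of an oracle inequality]{A short proof of the oracle inequality for local polynomial estimation of the intensity of a doubly stochastic Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A doubly stochastic Poisson process with intensity $nq(X_t)$ is observed on $[0,T]$ together with its covariate $X$. Deschatre estimated $q$ by local polynomials, selected the bandwidth by penalized comparison to overfitting, and proved an oracle inequality by means of an exponential inequality for Poisson U-statistics. We give a short proof which uses only two facts about Poisson processes: the colouring theorem and Campbell's formula. Splitting the jumps at random into two halves yields one self-normalized inequality, and the result follows by applying it twice for each bandwidth. The bounds in probability and in expectation are both obtained, with the same leading constant, smaller remainder terms and no lower bound on the bandwidths.
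\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
The rate at which events occur often depends on an observed quantity that moves in time. The example treated by Deschatre \cite{deschatre} is the frequency of spikes in electricity prices, which depends on the temperature. His model is a doubly stochastic Poisson process with intensity $nq(X_t)$, and $q$ is estimated by a local polynomial estimator $\hat q_h$. The bandwidth $h$ must be chosen from the data. An oracle inequality guarantees that this choice does almost as well as the best bandwidth in a given finite set $\HH$.

\medskip
The selection rule of \cite{deschatre} is the penalized comparison to overfitting, introduced for density estimation by Lacour, Massart and Rivoirard \cite{lmr}. It has been extended to matrix bandwidths in \cite{varet} and to regression in \cite{comte,halconruy}, and a closely related analysis of kernel selection is given in \cite{lerasle}. The criterion is quadratic in the observations. For this reason the proofs in \cite{lmr,deschatre,comte} rest on the inequalities of Houdr\'e and Reynaud-Bouret \cite{houdre} for degenerate U-statistics, which in turn rest on inequalities of Talagrand type. See \cite{glz,adamczak} for other bounds of this kind.

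In \cite[Section 7]{deschatre}, the U-statistic inequality is applied twice, and each application requires estimates of four norms of a kernel. Three families of linear terms are handled by Bernstein's inequality. These estimates compare the loss and the estimated variance with their conditional expectations. A further moment bound on the exceptional event gives the result in expectation.

\subsection{Objectives and results}
Our objective is an elementary proof of the oracle inequality \cite[Proposition 6]{deschatre}. Let $\alpha>0$ be the weight of the variance in the penalty, let $\kappa=\alpha\vee\alpha^{-1}$, and let $q_h$ be the mean of $\hat q_h$ given $X$. Proposition \ref{oracle} states that the selected bandwidth $\hat h$ satisfies
\[
\|\hat q_{\hat h}-q\|_I\le\sqrt\kappa\,\min_{h\in\HH}\|\hat q_h-q\|_I+6\kappa\|q_{\hmin}-q\|_I+O\Big(\sqrt{\frac xn}+\frac{x}{n\sqrt{\hmin}}\Big)
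\]
with conditional probability at least $1-4|\HH|e^{-x}$, provided that $X$ spends enough time near each point of the interval $I$. Squaring gives the bound in probability of \cite{deschatre}, and integrating in $x$ gives the bound in expectation.

\medskip
The only probabilistic estimate is Proposition \ref{concentration}. It bounds the scalar product of two Poisson sums, with its diagonal removed, in terms of the realized size of one of them. In our application this size is measured by the error and the estimated variance, which already appear in the criterion. Neither has to be compared with its expectation.

The proof of Proposition \ref{concentration} uses decoupling by a random partition. This device is classical \cite{bourgain,delapena}, and Rudelson and Vershynin \cite{rudelson} use it to prove the Hanson--Wright inequality. Splitting Poisson data into independent parts and averaging over the splits is also the basis of the error estimate of Oliveira, Lei and Tibshirani \cite{oliveira}. A Gaussian analogue of our bound, for second moments, is the second order Stein formula of Bellec and Zhang \cite{bellec}, who also draw oracle inequalities from it. Two steps make the present argument short. We normalize one half of the split before taking exponential moments, so that only a scalar Poisson integral remains. We also allow an arbitrary centering, so that the same inequality bounds the estimated variance by the error.

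\medskip
Sections \ref{setting} and \ref{estimation} contain the model and the statements. The oracle inequality is proved in Section \ref{mainproof}. Section \ref{otherproofs} gives the standard bound on the local polynomial weights and recovers the form of the result stated in \cite{deschatre}. The minimax results and the parametric test of that paper are not revisited.

\section{Statistical setting}\label{setting}

Let $(X_t)_{0\le t\le T}$ be a continuous real process and $\FX$ the completed $\sigma$-field that it generates. Let $n\ge1$ and let $q\ge0$ be a Borel function. Given $\FX$, the counting process $N$ is Poisson with intensity $nq(X_t)$. Fix a compact interval $I$ of length $|I|>0$. We write $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ for the scalar product and the norm of $L_2(I)$, and $\|\cdot\|_{I,\infty}$ for the supremum norm on $I$. We suppose that $\|q\|_{I,\infty}<\infty$, since the bounds below are void otherwise.

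\begin{assumption}\label{assX}
The process $X$ has an occupation density $y\mapsto l_T^y$: almost surely,
\begin{equation}\label{occupation}
\int_0^Tf(X_s)\,ds=\int_\R f(y)\,l_T^y\,dy\quad\text{for all Borel }f\ge0.
\end{equation}
The infimum and the supremum of $l_T$ on $I$ are finite and $\FX$-measurable.
\end{assumption}

\begin{remark}
This covers the two cases considered in \cite{deschatre}, whose result is expressed in terms of the same $l_T$. In the first, $X_t=t$ and $l_T=\one_{[0,T]}$. In the second, $X$ is a continuous It\^o semimartingale with c\`adl\`ag volatility $\sigma\ge\underline\sigma>0$. Then $X$ spends zero time at every level, so its semimartingale local time $L$ is jointly continuous, and $l_T^y=\int_0^T\sigma_s^{-2}dL_s^y$ satisfies \eqref{occupation}; see \cite[Chapter VI, Theorem 1.7 and Exercise 1.15]{revuz}. This density is continuous in $y$, hence bounded on $I$ and determined by the path of $X$.
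\end{remark}

For $\nu\in(0,1]$, we work on the event
\[
D=D(I,\nu)=\Big\{\inf_{y\in I}l_T^y\ge\frac{\nu T}{|I|}\Big\}\in\FX,
\]
which is supposed to have positive probability.

\section{Local polynomial estimation}\label{estimation}

We recall the estimator of \cite{deschatre}. Fix a degree $m\ge0$ and a Borel kernel $K$, and write $\|K\|_p$ for its norm in $L_p(\R)$.

\begin{assumption}\label{assK}
The kernel $K$ is bounded, vanishes outside $[-1,1]$, and satisfies $K\ge K_{\min}\one_{[-\Delta,\Delta]}$ for some $K_{\min},\Delta>0$.
\end{assumption}

Put $K_h=h^{-1}K(\cdot/h)$ and $U(z)=(1,z,\dots,z^m/m!)^\top$. For $y\in I$, let
\[
B(y,h)=\int_0^T(UU^\top)\Big(\frac{X_s-y}{h}\Big)K_h(X_s-y)\one_{X_s\in I}\,ds .
\]
Let $w(y,h,z)=U(0)^\top B(y,h)^{-1}U(z)$ if $B(y,h)$ is positive definite, and $w(y,h,z)=0$ otherwise. A jump at time $s$ contributes to the estimator the function
\[
k_h(s):\ y\in I\ \longmapsto\ \frac1n\,w\Big(y,h,\frac{X_s-y}{h}\Big)K_h(X_s-y)\one_{X_s\in I}.
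\]
With $\Lambda(ds)=nq(X_s)\one_{X_s\in I}\,ds$, the estimator and its conditional mean are
\[
\hat q_h=\int_0^Tk_h(s)\,dN_s,\qquad q_h=\int_0^Tk_h(s)\,\Lambda(ds).
\]
The next proposition contains all that we use about local polynomials.

\begin{proposition}\label{weights}
Under Assumptions \ref{assX} and \ref{assK}, there is a constant $A_K>0$, depending only on $K$ and $m$, with the following property. Put $\bar w=|I|/(A_K\nu T)$. On $D$, for $0<h\le|I|/\Delta$, $s\in[0,T]$ and $\|u\|_I\le1$,
\[
\|k_h(s)\|_I^2\le\frac{\bar w^2\|K\|_2^2}{n^2h},\qquad
\int\langle u,k_h\rangle_I^2\,d\Lambda\le\frac{\bar w^2\|K\|_1^2\|q\|_{I,\infty}\|l_T\|_{I,\infty}}{n}.
\]
\end{proposition}

\subsection{Method for bandwidth selection}
Let $\HH\subset(0,\infty)$ be finite and nonempty, with smallest element $\hmin$, and let $\alpha>0$. Define
\[
\hat V_{h,h'}=\int_0^T\langle k_h(s),k_{h'}(s)\rangle_I\,dN_s,\qquad\hat V_h=\hat V_{h,h}.
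\]
The selected bandwidth $\hat h$ is any measurable minimizer over $\HH$ of
\begin{equation}\label{criterion}
\|\hat q_h-\hat q_{\hmin}\|_I^2+(\alpha-1)\hat V_h-\hat V_{\hmin}+2\hat V_{h,\hmin}.
\end{equation}

\subsection{A concentration inequality}
Let $\Pi$ be a Poisson process on $[0,T]$ with a finite deterministic mean measure $\Lambda$, and denote its points by $\tau_i$. We use two textbook facts \cite[Sections 5.1 and 3.2]{kingman}.
\begin{itemize}
\item \emph{Colouring theorem.} If the points receive independent fair signs, the points of sign $+$ and those of sign $-$ form two independent Poisson processes, each with mean measure $\Lambda/2$.
\item \emph{Campbell's formula.} For every bounded Borel real function $\varphi$,
\[
\log\E\exp\Big(\sum_i\varphi(\tau_i)-\int\varphi\,d\Lambda\Big)=\int(e^\varphi-1-\varphi)\,d\Lambda.
\]
\end{itemize}

\begin{proposition}\label{concentration}
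Let $f\in L_2(I)$, and let $k,k':[0,T]\to L_2(I)$ be measurable, all three being deterministic. Let $b>0$ and $v\ge0$ satisfy
\[
\sup_s\|k'(s)\|_I\le b,\qquad\sup_{\|u\|_I\le1}\int\langle u,k'\rangle_I^2\,d\Lambda\le v.
\]
Put $F=\sum_ik(\tau_i)-f$ and $G=\sum_ik'(\tau_i)-\int k'\,d\Lambda$. Let $x>0$ and $r=(8vx+16b^2x^2)^{1/2}$. Then, with probability at least $1-2e^{-x}$,
\begin{equation}\label{selfnormalized}
\Big|\langle F,G\rangle_I-\sum_i\langle k(\tau_i),k'(\tau_i)\rangle_I\Big|\le r\Big(\|F\|_I^2+\sum_i\|k(\tau_i)\|_I^2\Big)^{1/2}.
\end{equation}
\end{proposition}

\subsection{Oracle inequality}
Put $\kappa=\alpha\vee\alpha^{-1}$, $C_K=64(\|K\|_1^2\vee\|K\|_2^2)/A_K^2$ and
\[
\Psi(x)=\frac{C_K|I|^2}{\nu^2T^2}\Big(\frac{\|q\|_{I,\infty}\|l_T\|_{I,\infty}\,x}{n}+\frac{x^2}{n^2\hmin}\Big).
\]

\begin{proposition}\label{oracle}
Suppose that Assumptions \ref{assX} and \ref{assK} hold and that $\max\HH\le|I|/\Delta$. Let $x>0$ and $\epsilon\in(0,1)$. On $D$, with conditional probability at least $1-4|\HH|e^{-x}$ given $\FX$, we have both
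\begin{align}
\|\hat q_{\hat h}-q\|_I&\le\sqrt\kappa\,\min_{h\in\HH}\|\hat q_h-q\|_I+6\kappa\Big(\|q_{\hmin}-q\|_I+\sqrt{\Psi(x)}\Big),\label{norm}\\
\|\hat q_{\hat h}-q\|_I^2&\le(\kappa+\epsilon)\min_{h\in\HH}\|\hat q_h-q\|_I^2+\frac{144\kappa^3}{\epsilon}\Big(\|q_{\hmin}-q\|_I^2+\Psi(x)\Big).\label{square}
\end{align}
Moreover,
\begin{equation}\label{mean}
\begin{split}
\E\big(\|\hat q_{\hat h}-q\|_I^2\mid D\big)&\le(\kappa+\epsilon)\min_{h\in\HH}\E\big(\|\hat q_h-q\|_I^2\mid D\big)\\
&\quad+\frac{144\kappa^3}{\epsilon}\,\E\Big(\|q_{\hmin}-q\|_I^2+\Psi\big(\log(30|\HH|)\big)\Bigm|D\Big).
\end{split}
\end{equation}
\end{proposition}

Enlarging the remainders gives the result in its original form.

\begin{proposition}[{\cite[Proposition 6]{deschatre}}]\label{original}
Suppose that Assumptions \ref{assX} and \ref{assK} hold, that $\hmin\ge\|K\|_\infty\|K\|_1|I|/n$ and that $\max\HH\le2|I|/(3\Delta)$. Let $x\ge1$ and $\epsilon\in(0,1)$. On $D$, with conditional probability at least $1-4|\HH|e^{-x}$ given $\FX$,
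\begin{equation}\label{originalprob}
\begin{split}
\|\hat q_{\hat h}-q\|_I^2&\le(\kappa+\epsilon)\min_{h\in\HH}\|\hat q_h-q\|_I^2+C_2\|q_{\hmin}-q\|_I^2\\
&\quad+\frac{C_3|I|}{\nu^2T^2}\Big(\frac{(1+\|q\|_{I,\infty}\|l_T\|_{I,\infty}|I|)x^2}{n}+\frac{x^3|I|}{n^2\hmin}\Big),
\end{split}
\end{equation}
where $C_2=144\kappa^3/\epsilon$ and $C_3=144\kappa^3C_K/\epsilon^3$. For $n\ge2$ and $L_n=\log(n\vee|\HH|)$,
\begin{equation}\label{originalmean}
\begin{split}
\E\big(\|\hat q_{\hat h}-q\|_I^2\mid D\big)&\le\Big(\kappa+\frac1{2\log n}\Big)\min_{h\in\HH}\E\big(\|\hat q_h-q\|_I^2\mid D\big)\\
&\quad+288\kappa^3\log(n)\,\E\big(\|q_{\hmin}-q\|_I^2\mid D\big)\\
&\quad+\frac{\tilde C_3|I|}{\nu^2T^2}\,\frac{\big(1+\|q\|_{I,\infty}\E(\|l_T\|_{I,\infty}\mid D)|I|\big)L_n^5+L_n^6}{n},
\end{split}
\end{equation}
where $\tilde C_3$ depends only on $K$, $\alpha$ and the fixed degree $m$.
\end{proposition}

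\begin{remark}
In \cite{deschatre} the probability is printed as $C_1|\HH|e^{-x}$; the proof there shows that $1-C_1|\HH|e^{-x}$ is meant. The bound in expectation there has two more nonnegative terms on its right side, which are not needed. Compared with \eqref{originalprob}, inequality \eqref{square} saves a factor $x/\epsilon^2$ in the last term and holds for arbitrarily small $\hmin$.
\end{remark}

\section{Proof of the oracle inequality}\label{mainproof}

\subsection{Proof of Proposition \ref{concentration}}
Give the points $\tau_i$ independent fair signs $\eta_i$. Let $\Pi^+$ and $\Pi^-$ be the two resulting processes, and let $\E_\eta$ denote the average over the signs with $\Pi$ fixed. Define
\begin{align*}
F^+&=F+\sum_i\eta_ik(\tau_i)=2\sum_{\tau\in\Pi^+}k(\tau)-f,\\
G^-&=G-\sum_i\eta_ik'(\tau_i)=2\sum_{\tau\in\Pi^-}k'(\tau)-\int k'\,d\Lambda.
\end{align*}
The signs are centered and orthonormal, so
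\[
\E_\eta\langle F^+,G^-\rangle_I=\langle F,G\rangle_I-\sum_i\langle k(\tau_i),k'(\tau_i)\rangle_I,\qquad
\E_\eta\|F^+\|_I^2=\|F\|_I^2+\sum_i\|k(\tau_i)\|_I^2.
\]
Let $u=F^+/\|F^+\|_I$, with $u=0$ if $F^+=0$. Put $\xi=\langle u,G^-\rangle_I$ and $R=(\E_\eta\xi^2)^{1/2}$. Since $\langle F^+,G^-\rangle_I=\xi\|F^+\|_I$, the Cauchy--Schwarz inequality for $\E_\eta$ gives \eqref{selfnormalized} with $R$ in place of $r$. It remains to show that $\PP(R>r)\le2e^{-x}$.

Take $t=2x/r$, so that $2tb\le1$ and $2t^2v\le x$. The vector $u$ is a function of $\Pi^+$, which is independent of $\Pi^-$. Conditionally on $\Pi^+$, apply Campbell's formula to $\Pi^-$ and $\varphi=\pm2t\langle u,k'\rangle_I$. As $|\varphi|\le1$,
\[
\log\E\big(e^{\pm t\xi}\mid\Pi^+\big)=\frac12\int(e^\varphi-1-\varphi)\,d\Lambda\le\frac12\int\varphi^2\,d\Lambda\le2t^2v\le x.
\]
Hence $\E\cosh(t\xi)\le e^x$. The function $z\mapsto\cosh(t\sqrt z)$ is a power series with nonnegative coefficients, so it is convex on $[0,\infty)$. Jensen's inequality gives $\cosh(tR)\le\E_\eta\cosh(t\xi)$, and Markov's inequality gives
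\[
\PP(R>r)\le\frac{\E\cosh(tR)}{\cosh(tr)}\le\frac{e^x}{\cosh(2x)}\le2e^{-x}.
\]
This proves the proposition.\qed

\subsection{Proof of Proposition \ref{oracle}}
We condition on $\FX$ and work on $D$. The jump times $s$ of $N$ with $X_s\in I$ then form a Poisson process with the finite mean measure $\Lambda$, and $k_h$ and $q_h$ are deterministic. By Proposition \ref{weights}, each $k_h$ with $h\in\HH$ can play the role of $k'$ in Proposition \ref{concentration}, with
\[
b^2=\frac{\bar w^2\|K\|_2^2}{n^2\hmin},\qquad v=\frac{\bar w^2\|K\|_1^2\|q\|_{I,\infty}\|l_T\|_{I,\infty}}{n}.
\]
The corresponding $r$ satisfies $4r^2=32vx+64b^2x^2\le\Psi(x)$. With probability at least $1-4|\HH|e^{-x}$, inequality \eqref{selfnormalized} holds for all $h\in\HH$ and both triples
\begin{equation}\label{triples}
(k,k',f)=(k_h,k_h,2q-q_h),\qquad(k,k',f)=(k_h,k_{\hmin},q).
\end{equation}
We prove \eqref{norm} and \eqref{square} on this event. Write
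\[
e_h=\|\hat q_h-q\|_I,\qquad\beta_h=\|q_h-q\|_I,\qquad d_h=\hat V_h^{1/2},\qquad\rho=\beta_{\hmin}+2r.
\]
As in \cite{lmr,deschatre}, we expand the criterion \eqref{criterion} around $q$. Up to the term $e_{\hmin}^2-d_{\hmin}^2$, which does not depend on $h$, it equals
\[
\Gamma_h=e_h^2+(\alpha-1)d_h^2-2S_h,\qquad\text{where }S_h=\langle\hat q_h-q,\hat q_{\hmin}-q\rangle_I-\hat V_{h,\hmin}.
\]

\medskip
\noindent{\bf Control of the variance term.}
For the first triple in \eqref{triples}, $F$ and $G$ are the sum and the difference of $\hat q_h-q$ and $q_h-q$. Thus $\langle F,G\rangle_I=e_h^2-\beta_h^2$ and $\|F\|_I\le e_h+\beta_h$, and \eqref{selfnormalized} gives
\[
d_h^2+\beta_h^2-e_h^2\le r(e_h+\beta_h+d_h).
\]
Completing the squares,
\[
(d_h-r/2)^2+(\beta_h-r/2)^2\le e_h^2+re_h+r^2/2\le(e_h+r)^2.
\]
Therefore
\begin{equation}\label{variance}
d_h\le e_h+2r\le e_h+\rho.
\end{equation}

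\medskip
\noindent{\bf Control of the cross term.}
For the second triple, \eqref{selfnormalized} and \eqref{variance} give
\[
\big|\langle\hat q_h-q,\hat q_{\hmin}-q_{\hmin}\rangle_I-\hat V_{h,\hmin}\big|\le r(e_h+d_h)\le2re_h+2r^2.
\]
Since $|\langle\hat q_h-q,q_{\hmin}-q\rangle_I|\le\beta_{\hmin}e_h$, it follows that
\begin{equation}\label{cross}
2|S_h|\le2\rho e_h+\rho^2.
\end{equation}

\medskip
\noindent{\bf Proof of \eqref{norm} and \eqref{square}.}
By \eqref{variance}, the term $(\alpha-1)d_h^2$ lies between $-(1-\alpha)_+(e_h+\rho)^2$ and $(\alpha-1)_+(e_h+\rho)^2$. Together with \eqref{cross}, this gives for every $h\in\HH$
\[
(\alpha\wedge1)e_h^2-4\rho e_h-2\rho^2\le\Gamma_h\le(\alpha\vee1)(e_h+\rho)^2.
\]
Now use $\Gamma_{\hat h}\le\Gamma_h$ and divide by $\alpha\wedge1$. Since $(\alpha\vee1)/(\alpha\wedge1)=\kappa$ and $1\le1/(\alpha\wedge1)\le\kappa$, we obtain
\[
(e_{\hat h}-2\kappa\rho)^2\le\kappa(e_h+\rho)^2+6\kappa^2\rho^2.
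\]
Hence $e_{\hat h}\le\sqrt\kappa\,e_h+(3+\sqrt6)\kappa\rho\le\sqrt\kappa\,e_h+6\kappa\rho$, which proves \eqref{norm}. Squaring gives
\[
e_{\hat h}^2\le(\kappa+\epsilon)e_h^2+(1+\kappa/\epsilon)\,36\kappa^2\rho^2.
\]
As $1+\kappa/\epsilon\le2\kappa/\epsilon$ and $\rho^2\le2(\beta_{\hmin}^2+\Psi(x))$, this proves \eqref{square}.

\medskip
\noindent{\bf Proof of \eqref{mean}.}
Put $x_0=\log(4|\HH|)$ and
\[
Y=\frac{\epsilon}{144\kappa^3}\Big(e_{\hat h}^2-(\kappa+\epsilon)\min_{h\in\HH}e_h^2\Big)-\beta_{\hmin}^2 .
\]
This variable is conditionally integrable, because the $k_h$ are bounded and $\Lambda$ is finite. By \eqref{square}, $\PP(Y>\Psi(x_0+z)\mid\FX)\le e^{-z}$ for all $z\ge0$. So, given $\FX$, the variable $Y$ is stochastically dominated by $\Psi(x_0+Z)$, where $Z$ is a standard exponential variable. We have $\E(x_0+Z)^j\le(x_0+2)^j$ for $j=1,2$, and $x_0+2\le\log(30|\HH|)$. Hence $\E(Y\mid\FX)\le\Psi(\log(30|\HH|))$. Thus, on $D$ and for each $h\in\HH$,
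\[
\E(e_{\hat h}^2\mid\FX)\le(\kappa+\epsilon)\,\E(e_h^2\mid\FX)+\frac{144\kappa^3}{\epsilon}\Big(\beta_{\hmin}^2+\Psi\big(\log(30|\HH|)\big)\Big).
\]
Averaging over $D$ and minimizing in $h$ gives \eqref{mean}.\qed

\section{Other proofs}\label{otherproofs}

\subsection{Proof of Proposition \ref{weights}}
The bound on $w$ is the usual one for local polynomials, see \cite[Section 1.6]{tsybakov} and \cite[Proposition 3]{deschatre}; we include its proof. Let $|\cdot|$ denote the Euclidean norm, and define $A_K$ by
\[
2A_K=K_{\min}\,\min_{\pm}\,\min_{|\theta|=1}\int_0^{\Delta/2}\big(\theta^\top U(\pm z)\big)^2dz.
\]
It is positive, because the unit sphere is compact and a nonzero polynomial cannot vanish on an interval. Let $y\in I$. Since $h\Delta\le|I|$, one of the intervals $[y-h\Delta/2,y]$ and $[y,y+h\Delta/2]$ lies in $I$. On $D$, formula \eqref{occupation} therefore gives, for $|\theta|=1$,
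\[
\theta^\top B(y,h)\theta=\int_I\Big(\theta^\top U\Big(\frac{z-y}{h}\Big)\Big)^2K_h(z-y)\,l_T^z\,dz\ge\frac{2A_K\nu T}{|I|}=\frac2{\bar w}.
\]
For $|z|\le1$ we have $|U(z)|\le2$, and $|U(0)|=1$, so $|w(y,h,z)|\le\bar w$. As $K$ vanishes outside $[-1,1]$,
\[
|k_h(s)(y)|\le\frac{\bar w}{n}K_h(X_s-y).
\]
Squaring and integrating in $y$ proves the first bound. For the second, extend $u$ by zero outside $I$. Then $|\langle u,k_h(s)\rangle_I|\le n^{-1}\bar w\,(K_h*|u|)(X_s)$, and \eqref{occupation} gives
\[
\int\langle u,k_h\rangle_I^2\,d\Lambda\le\frac{\bar w^2}{n}\int_I(K_h*|u|)^2(z)\,q(z)\,l_T^z\,dz.
\]
We conclude by Young's inequality $\|K_h*|u|\|_2\le\|K\|_1\|u\|_I$.\qed

\subsection{Proof of Proposition \ref{original}}
Inequality \eqref{originalprob} follows from \eqref{square}, since $x\ge1$ and $\epsilon<1$. For $n\ge2$, apply \eqref{mean} with $\epsilon=1/(2\log n)\in(0,1)$. We have $\log n\le L_n$, $\log(30|\HH|)\le6L_n$ and $n\hmin\ge\|K\|_\infty\|K\|_1|I|$. The term containing $\Psi$ is therefore at most a constant, depending on $K$, $m$ and $\alpha$, times
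\[
\frac{|I|}{\nu^2T^2}\,\frac{\|q\|_{I,\infty}\E(\|l_T\|_{I,\infty}\mid D)|I|\,L_n^2+L_n^3}{n}.
\]
Since $L_n\ge\log2$, this implies \eqref{originalmean}.\qed

\end{document}
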